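# An Elementary Proof of the Strong Convergence of a Proximal Point Method for Convex Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**
Iusem, Melo and Serra introduced a hybrid proximal point method for minimizing a cone-convex, positively lower semicontinuous map from a real Hilbert space to $\mathbb{R}^m$. They proved that, if the sublevel sets produced by the method have a common point, then the iterates converge strongly to the common point nearest to the initial iterate, and that this point is weakly efficient. We give a short proof of their theorem under the same assumptions. Beyond the textbook properties of projections and proximal points, the convergence argument uses only two inequalities and the completeness of the space. It involves neither weak convergence nor the extraction of subsequences.

**Keywords** Proximal method · Vector optimization · Projection methods · Strong convergence

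**Mathematics Subject Classification** 90C25 · 90C29 · 90C48

## 1 Introduction

In this paper, we simplify the convergence analysis of the proximal method of Iusem, Melo and Serra [11]. Let $\mathscr{H}$ be a real Hilbert space, and let $K\subset\mathbb{R}^m$ be a closed, convex and pointed cone with nonempty interior. We write $z\preceq z'$ when $z'-z\in K$, and $z\prec z'$ when $z'-z\in\operatorname{int}(K)$. The method applies to the problem

$$\min{}_K\ F(x)\qquad\text{subject to}\quad x\in\mathscr{H},\tag{1}$$

where $F:\mathscr{H}\to\mathbb{R}^m$ is $K$-convex and positively lower semicontinuous. It looks for a weakly efficient solution, that is, a point $x^*$ such that $F(y)\prec F(x^*)$ fails for every $y\in\mathscr{H}$.

The proximal point method goes back to Martinet [12] and Rockafellar [13]. Güler [9] showed that it can converge weakly without converging strongly. Solodov and Svaiter [14] obtained strong convergence by following each proximal step with a projection of the initial point onto the intersection of two halfspaces. This kind of projection originates in the thesis of Haugazeau [10] and was turned into a general principle in [3]. In another direction, Bonnel, Iusem and Svaiter [5] extended the proximal point method to vector optimization. The method of [11] joins these two lines of work. It maintains a nonincreasing sequence of level values $F_k^{lev}\in\mathbb{R}^m$. Its main theorem [11, Theorem 4.1] states that, if the set

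$$S:=\{x\in\mathscr{H}\mid F(x)\preceq F_k^{lev},\ \forall k\ge0\}$$

is nonempty, then the iterates converge strongly to the projection of the initial point onto $S$, and this projection is weakly efficient.

The proof in [11], which is the only earlier one known to us, centers on weak cluster points. The strong convexity of the subproblems provides inequalities with error terms and iteration-dependent weight vectors [11, Lemma 4.3]. Limits are taken along a weakly convergent subsequence of iterates and a convergent subsequence of weights, in two cases that depend on how often the level is updated [11, Proposition 4.1]. A further subsequence argument passes from weak to strong convergence. Abstract results on Haugazeau's scheme, such as [1, Proposition 2.1], cover this last step. However, they assume that the weak cluster points lie in the target set, they are themselves proved by weak compactness, and they do not address weak efficiency.

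Our proof dispenses with this whole analysis, by means of two observations. First, the subgradient produced by the proximal step remains a subgradient after the level is updated. The weak efficiency of every point of $S$ then follows from one chain of inequalities, without reference to any limit of the iterates. Second, the halfspace built from this subgradient controls the amount by which the proximal point violates the current level. This term is discarded in the proof of [11, Lemma 4.2]. Keeping it shows that the proximal points eventually enter each member of a decreasing sequence of closed convex sets with intersection $S$. Strong convergence then follows by comparing distances to the initial point.

Several ingredients come from earlier work. The scalarizing function is that of [8]. Lemma 3.1 extends to the whole space a computation made for points of a sublevel set in [11, Lemmas 3.1 and 3.2]. The induction in Lemma 3.2 and the expansion of squares in Lemma 4.1 are standard for Haugazeau-type methods; see [1,3,11,14]. The Cauchy argument in Lemma 2.1 is classical. Bauschke, Chen and Wang [2] used it to avoid weak convergence for a method that retains all previous halfspaces, so that the iterates themselves are projections onto nested sets. The method of [11] retains only two halfspaces, and we apply the argument to auxiliary sets instead. Replacing weak compactness by reasoning about approximate solutions is also a theme of proof mining; see [7].

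Section 2 fixes the notation and collects the elementary facts that we use. Section 3 recalls the method and shows that it is well defined. Section 4 proves a basic estimate and then the convergence theorem. Section 5 concludes the paper.

## 2 Notation and Preliminary Results

This section states the standing assumptions, which are those of [11], and three basic facts about Hilbert spaces.

Let $K^*:=\{w\in\mathbb{R}^m\mid\langle z,w\rangle\ge0,\ \forall z\in K\}$, and fix a compact set $C\subset K^*\setminus\{0\}$ with $\operatorname{cone}(\operatorname{conv}(C))=K^*$. The $K$-convexity and positive lower semicontinuity of $F$ mean that $\langle F(\cdot),w\rangle$ is convex and lower semicontinuous for each $w\in C$. Define

$$\sigma(z):=\max_{w\in C}\langle z,w\rangle,\qquad z\in\mathbb{R}^m.$$

For all $z,z'\in\mathbb{R}^m$, we have

$$\sigma(z)-\sigma(z')\le\sigma(z-z'),\qquad\qquad z\preceq z'\ \Longrightarrow\ \sigma(z)\le\sigma(z'),\tag{2}$$

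$$z\preceq0\iff\sigma(z)\le0,\qquad\qquad z\prec0\ \Longrightarrow\ \sigma(z)<0.\tag{3}$$

Here (2) follows from the definition of $\sigma$ and the inclusion $C\subset K^*$. The equivalence in (3) restates the identity $K=K^{**}$. The last implication holds because a nonzero element of $K^*$ is positive on $\operatorname{int}(K)$.

The following two textbook facts are already needed to define the method; see [4, Theorem 3.14] for (a) and [4, Definition 12.23 and Proposition 12.26] for (b).

**Proposition 2.1** *Let $x\in\mathscr{H}$.*

*a) A nonempty, closed and convex set $D\subset\mathscr{H}$ has a unique point $p=P_D(x)$ nearest to $x$, and $\langle u-p,x-p\rangle\le0$ for all $u\in D$.*

*b) If $f:\mathscr{H}\to\mathbb{R}$ is convex and lower semicontinuous and $\alpha>0$, then $f+\frac{\alpha}{2}\|\cdot-x\|^2$ has a unique minimizer $p$, and $\langle\alpha(x-p),y-p\rangle\le f(y)-f(p)$ for all $y\in\mathscr{H}$.*

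We write $d(x,D):=\|x-P_D(x)\|$. For all $u,x,p\in\mathscr{H}$, we have

$$\|u-x\|^2=\|u-p\|^2+\|x-p\|^2-2\langle u-p,x-p\rangle,\tag{4}$$

and hence

$$\langle u-p,x-p\rangle\le0\iff\|u-p\|^2\le\|u-x\|^2-\|p-x\|^2.\tag{5}$$

The third fact is a classical consequence of completeness.

**Lemma 2.1** *Let $D_1\supset D_2\supset\cdots$ be nonempty, closed and convex subsets of $\mathscr{H}$. If $x\in\mathscr{H}$ and $r\in\mathbb{R}$ satisfy $d(x,D_j)\le r$ for all $j$, then there exists $p\in\bigcap_jD_j$ with $\|p-x\|\le r$.*

*Proof* Let $p^j:=P_{D_j}(x)$. For $i\ge j$ we have $p^i\in D_j$, so Proposition 2.1 (a) and (5) give

$$\|p^i-p^j\|^2\le\|p^i-x\|^2-\|p^j-x\|^2.$$

Thus $\{\|p^j-x\|\}$ is nondecreasing, and it converges because it is bounded by $r$. The same inequality now shows that $\{p^j\}$ is a Cauchy sequence. Its limit $p$ lies in each closed set $D_j$ and satisfies $\|p-x\|\le r$. □

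## 3 The Hybrid Vector Proximal Point Method

In this section, we recall the method of [11] and prove the first of our two inequalities. To each level value $F_k^{lev}$, $k\ge-1$, we associate

$$\psi_k(x):=\sigma\big(F(x)-F_k^{lev}\big),\qquad S_k:=\{x\in\mathscr{H}\mid\psi_k(x)\le0\}.$$

The function $\psi_k$ is denoted by $\psi_{F_k^{lev}}$ in [11]. It is finite, and it is convex and lower semicontinuous as a maximum of such functions. By (3), $S_k=\{x\mid F(x)\preceq F_k^{lev}\}$.

**Hybrid Vector Proximal Point Method (HVPPM)**

**Step 0.** Choose $x^0\in\mathscr{H}$ and a bounded sequence $\{\alpha_k\}$ with $\inf_k\alpha_k>0$. Put $F_{-1}^{lev}:=F(x^0)$ and $k:=0$.

**Step 1.** Compute

$$\tilde x^k:=\arg\min_{x\in\mathscr{H}}\Big\{\psi_{k-1}(x)+\frac{\alpha_k}{2}\|x-x^k\|^2\Big\},\qquad\tilde v^k:=\alpha_k(x^k-\tilde x^k).$$

**Step 2.** If $\tilde x^k=x^k$, stop and return $x^k$.

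**Step 3.** If $F(\tilde x^k)\preceq F_{k-1}^{lev}$, put $F_k^{lev}:=F(\tilde x^k)$. Otherwise, put $F_k^{lev}:=F_{k-1}^{lev}$.

**Step 4.** Form the sets

$$H_k:=\{x\in\mathscr{H}\mid\langle\tilde v^k,x-\tilde x^k\rangle+\psi_k(\tilde x^k)\le0\},$$

$$W_k:=\{x\in\mathscr{H}\mid\langle x-x^k,x^0-x^k\rangle\le0\}.$$

**Step 5.** Put $x^{k+1}:=P_{H_k\cap W_k}(x^0)$, increase $k$ by one and go to Step 1.

We record two direct consequences of these steps. First, Step 3 gives $F_k^{lev}\preceq F_{k-1}^{lev}$, so (2) yields

$$\psi_{k-1}\le\psi_k,\qquad S_k\subset S_{k-1}.\tag{6}$$

Second, Proposition 2.1 (b) and the first inequality in (2) give

$$\langle\tilde v^k,y-\tilde x^k\rangle\le\psi_{k-1}(y)-\psi_{k-1}(\tilde x^k)\le\sigma\big(F(y)-F(\tilde x^k)\big),\qquad\forall y\in\mathscr{H}.\tag{7}$$

If the method stops at Step 2, then $\tilde v^k=0$, and $x^k=\tilde x^k$ is weakly efficient by (7) and (3). As in [11], we therefore suppose from now on that the stopping test is never met.

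By construction, $\tilde v^k$ is a subgradient of $\psi_{k-1}$ at $\tilde x^k$. A change of level can alter the subdifferential [11, Remark 2.1]. The next lemma shows that the particular change made in Step 3 preserves this subgradient.

**Lemma 3.1** *At every iteration $k$, we have $\psi_k(\tilde x^k)\ge0$ and*

$$\psi_k(y)\ge\psi_k(\tilde x^k)+\langle\tilde v^k,y-\tilde x^k\rangle,\qquad\forall y\in\mathscr{H}.\tag{8}$$

*Proof* If $F(\tilde x^k)\preceq F_{k-1}^{lev}$, then $F_k^{lev}=F(\tilde x^k)$. Hence $\psi_k(\tilde x^k)=0$ and the last term of (7) equals $\psi_k(y)$, which gives (8). Otherwise $\psi_k=\psi_{k-1}$, so $\psi_k(\tilde x^k)>0$ by (3), and (8) is the first inequality in (7). □

It follows that the projection in Step 5 always exists.

**Lemma 3.2** *For every $k\ge0$, we have $\emptyset\ne S_k\subset H_k\cap W_k$. In particular, $x^{k+1}$ is well defined.*

*Proof* Whenever $x^k$ is defined, $S_k$ is nonempty because $F_k^{lev}$ is a value of $F$, and $S_k\subset H_k$ by (8). We prove $S_k\subset W_k$ by induction, starting from $W_0=\mathscr{H}$. If $S_k\subset W_k$, then the closed convex set $H_k\cap W_k$ is nonempty, so $x^{k+1}$ is defined. By (6) and Proposition 2.1 (a),

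$$S_{k+1}\subset S_k\subset H_k\cap W_k\subset W_{k+1}.\qquad\square$$

## 4 Convergence Analysis of HVPPM

This section has two parts. The first proves our second inequality, and the second derives the convergence theorem. The assumption of that theorem is the one made in [11]:

**(A1)** The set $S=\bigcap_{k\ge0}S_k$ is nonempty.

Each $S_k$ is closed and convex, and hence so is $S$. We write $r_k:=\|x^k-x^0\|$.

### 4.1 A Basic Estimate

The growth of $r_k$ bounds both the length of the proximal step and the violation of the level at the proximal point.

**Lemma 4.1** *For every $k\ge0$,*

$$\|x^k-\tilde x^k\|^2+\frac{2}{\alpha_k}\psi_k(\tilde x^k)\le\|x^{k+1}-x^k\|^2\le r_{k+1}^2-r_k^2.\tag{9}$$

*Proof* The inclusion $x^{k+1}\in H_k$ means that

$$-2\langle x^{k+1}-\tilde x^k,x^k-\tilde x^k\rangle\ge\frac{2}{\alpha_k}\psi_k(\tilde x^k).$$

The first inequality thus follows from (4) with $(u,x,p)=(x^{k+1},x^k,\tilde x^k)$. By (5) with $(u,x,p)=(x^{k+1},x^0,x^k)$, the second inequality is the inclusion $x^{k+1}\in W_k$. □

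### 4.2 Main Convergence Result

We now prove [11, Theorem 4.1].

**Theorem 4.1** *Let $F$ be $K$-convex and positively lower semicontinuous, let $\{x^k\}$ be an infinite sequence generated by HVPPM, and suppose that* **(A1)** *holds. Then $\{x^k\}$ converges strongly to $\hat x:=P_S(x^0)$. Moreover, every point of $S$, and in particular $\hat x$, is a weakly efficient solution of problem* (1).

*Proof* Let $\rho:=d(x^0,S)=\|\hat x-x^0\|$. By Lemma 3.2 we have $\hat x\in W_k$, which by (5) reads

$$\|\hat x-x^k\|^2\le\rho^2-r_k^2.\tag{10}$$

In particular, $r_k\le\rho$. Both terms on the left of (9) are nonnegative by Lemma 3.1. Hence $\{r_k\}$ is nondecreasing and converges to some $r\le\rho$, and the right-hand side of (9) tends to zero. Since $\{\alpha_k\}$ is bounded, we obtain

$$\|x^k-\tilde x^k\|\to0,\qquad\|\tilde x^k-x^0\|\to r,\qquad\|\tilde v^k\|\to0,\qquad\psi_k(\tilde x^k)\to0.\tag{11}$$

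In view of (10), strong convergence will follow from $\rho\le r$. Consider the closed convex sets

$$D_j:=\{x\in\mathscr{H}\mid\psi_j(x)\le1/j\},\qquad j\ge1.$$

By (6), they decrease with $j$. Their intersection is contained in $S$, because a point $x$ of it satisfies $\psi_k(x)\le\psi_j(x)\le1/j$ whenever $j>k$. For fixed $j$ and all large $k$, (6) and (11) give $\psi_j(\tilde x^k)\le\psi_k(\tilde x^k)\le1/j$, that is, $\tilde x^k\in D_j$. Therefore

$$d(x^0,D_j)\le\lim_{k\to\infty}\|\tilde x^k-x^0\|=r,\qquad\forall j\ge1.$$

Lemma 2.1 now provides a point of $S$ within distance $r$ of $x^0$. Hence $\rho\le r$, and $\|x^k-\hat x\|\to0$ by (10).

Finally, let $s\in S$ and $y\in\mathscr{H}$. Since $F(s)\preceq F_k^{lev}$, (2) and Lemma 3.1 give

$$\sigma\big(F(y)-F(s)\big)\ge\psi_k(y)\ge\langle\tilde v^k,y-\tilde x^k\rangle\ge-\|\tilde v^k\|\,\|y-\tilde x^k\|,\qquad\forall k\ge0.\tag{12}$$

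The last term tends to zero by (11). Thus $\sigma(F(y)-F(s))\ge0$, and (3) excludes $F(y)\prec F(s)$. □

The same proof yields two complements, which are not needed for the theorem.

*Remark 4.1* The conditions on $\{\alpha_k\}$ in Step 0 can be weakened to $\alpha_k>0$ and $\sum_k\alpha_k^{-2}=\infty$, a condition used by Brézis and Lions [6] for the classical proximal method. Indeed, the lemmas and the first two limits in (11) require only $\alpha_k>0$. Summing (9) gives

$$\sum_{k\ge0}\Big(\frac{\|\tilde v^k\|^2}{\alpha_k^2}+\frac{2\psi_k(\tilde x^k)}{\alpha_k}\Big)\le\rho^2.$$

Since $\sum_k\alpha_k^{-2}=\infty$ implies $\sum_k\alpha_k^{-1}=\infty$, we get $\liminf_k\|\tilde v^k\|=0$ and $\liminf_k\psi_k(\tilde x^k)=0$. The first of these suffices in (12). The second puts $\tilde x^k$ in any given $D_j$ for infinitely many $k$, which still gives $d(x^0,D_j)\le r$.

*Remark 4.2* Lemma 4.1 does not use (A1), and the proof of Theorem 4.1 constructs a point of $S$ from the boundedness of the nondecreasing sequence $\{r_k\}$ alone. Hence, if the method does not stop and (A1) fails, then $\|x^k-x^0\|\to\infty$. Analogous alternatives for other projection methods appear in [2,14].

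## 5 Conclusion

We have proved the convergence theorem of Iusem, Melo and Serra for their unmodified method and under their assumptions. The subgradient inequality (8) shows that the method is well defined, and the estimate (9) shows that the subgradients and the level violations tend to zero. The first of these limits makes every point of $S$ weakly efficient. The second forces $\|x^k-x^0\|$ to approach $d(x^0,S)$, which gives strong convergence. The error terms, weight sequences and weak cluster points of the original analysis are not needed.
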